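# AN AVERAGING PROOF OF THE ASYMPTOTIC FORMULA FOR SHIFT INVARIANT OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Dziedziul's asymptotic formula for the $L^p$ error of a shift invariant operator of polynomial order $\varrho$, for $f\in W_p^\varrho(\mathbb R^d)$ and $1\le p<\infty$. The centre of the Taylor expansion is averaged over a grid cell. The main term then has a norm independent of the grid size, so the Mazur–Orlicz theorem is not needed. The kernel only has to be dominated by an integrable convolution kernel with a finite moment of order $\varrho$. If this majorant is also square integrable, the same averaging gives the AMISE of the associated density estimator.

2020 *Mathematics Subject Classification*: 41A35, 41A60, 62G07, 62G20.

*Key words and phrases*: shift invariant operators, asymptotic formula, shift method, density estimators, AMISE.

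## 1. Asymptotic formulas

Throughout, $\varrho\ge0$ is an integer, $I=[0,1]^d$, and $K$ is a real measurable function on $\mathbb R^d\times\mathbb R^d$ with

$$K(x+\alpha,y+\alpha)=K(x,y)\qquad(\alpha\in\mathbb Z^d),\tag{1}$$

$$|K(x,x+z)|\le\Phi(z),\qquad\text{where}\quad\int_{\mathbb R^d}(1+|z|)^\varrho\,\Phi(z)\,dz<\infty.\tag{2}$$

The associated *shift invariant operator* and its dilations, $h>0$, are

$$Qf(x)=\int_{\mathbb R^d}K(x,y)f(y)\,dy,\qquad Q_hf(x)=Q[f(h\,\cdot)](x/h).$$

By (2), $Q$ is defined on polynomials of degree at most $\varrho$, and $\|Q_hf\|_p\le\|\Phi\|_1\|f\|_p$ for $1\le p\le\infty$. Identities between functions are understood almost everywhere. Two classes of kernels satisfy these assumptions:

- convolution kernels $K(x,y)=k(y-x)$ with $(1+|z|)^\varrho k(z)$ integrable;
- the kernels studied by Dziedziul [Dz],

$$K(x,y)=\sum_{\alpha\in\mathbb Z^d}F(y-\alpha)G(x-\alpha),\qquad |F(x)|,\ |G(x)|\le Cq^{|x|},\quad 0<q<1.\tag{3}$$

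For (3) one may take $\Phi(z)=C'q^{|z|/2}$. Indeed, $|y-\alpha|+|x-\alpha|\ge\frac12|y-x|+\frac12|x-\alpha|$, and $\sum_\alpha q^{|x-\alpha|/2}$ is bounded in $x$.

For $f$ in the Sobolev space $W_p^\varrho=W_p^\varrho(\mathbb R^d)$ write

$$|f|_{\varrho,p}=\sum_{|\beta|=\varrho}\|D^\beta f\|_p,\qquad \omega(\delta)=\sum_{|\beta|=\varrho}\ \sup_{|y|\le\delta}\|D^\beta f(\cdot+y)-D^\beta f\|_p.$$

The function $\omega$ is nondecreasing and bounded by $2|f|_{\varrho,p}$. If $p<\infty$, then $\omega(\delta)\to0$ as $\delta\to0$, by continuity of translation in $L^p$.

The operator $Q$ has *polynomial order* $\varrho$ if $QP=P$ for every polynomial $P$ of degree less than $\varrho$. For $\varrho=0$ this is no restriction. With $[\,]^\beta(x)=x^\beta$, put

$$e_\beta=Q([\,]^\beta)-[\,]^\beta\quad(|\beta|=\varrho),\qquad A(t,x)=\sum_{|\beta|=\varrho}\frac1{\beta!}D^\beta f(t)\,e_\beta(x).$$

The order is *maximal* if some $e_\beta$ is nonzero. We denote the norm of $L^p(\mathbb R^d\times I)$ by $|||\cdot|||$.

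We begin with the usual error bound (cf. [Dz, Theorem 1.1]). Here it is a consequence of the main estimate and plays no part in its proof.

**Theorem 1.1.** *Let $K$ satisfy* (1) *and* (2)*, and let $Q$ have polynomial order $\varrho$. There is a constant $C$ such that for $1\le p\le\infty$, $f\in W_p^\varrho$ and $h>0$,*

$$\|Q_hf-f\|_p\le Ch^\varrho|f|_{\varrho,p}.$$

*Proof.* By (2), each $e_\beta$ is bounded on $I$, so $|||A|||\le C|f|_{\varrho,p}$. Now use (4) below and $\omega\le2|f|_{\varrho,p}$. ∎

The exact limit of $h^{-\varrho}\|Q_hf-f\|_p$ was found by Beśka and Dziedziul for cardinal interpolation [BD1] and orthogonal projection [BD2], and by Dziedziul for all kernels (3) [Dz, Theorem 1.3]. The proof in [Dz] uses the error bound to reduce to $f\in C_0^{\varrho+1}$. It then estimates a remainder by a decomposition into annuli, and applies a Fejér–Mazur–Orlicz theorem [MO] to the oscillating term $A(x,x/h)$. Remainders of this kind can be handled more quickly by Taylor's formula and Minkowski's inequality, as in [HKPT, Chapter 8]; see also [LJC] for error bounds for such integral operators. That still leaves the limit of $\|A(x,x/h)\|_p$ to be found.

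We avoid the oscillating term by expanding $f$ at $t$, evaluating the error at $t+hv$, and integrating over both $t\in\mathbb R^d$ and $v\in I$. The extra variable is borrowed from Zhikov's shift method in homogenization [Z], [ZP], where the isometry behind (7) below is a known tool (see [S, Lemma 5.10]). In a related vein, Blu and Unser [BU] obtained an exact Fourier formula for the $L^2$ error averaged over shifts of $f$. The contribution of this note is to use the extra variable to reduce Dziedziul's theorem to the single identity (6).

**Theorem 1.2.** *Let $K$ satisfy* (1) *and* (2)*, and let $Q$ have polynomial order $\varrho$. If $1\le p\le\infty$, $f\in W_p^\varrho$ and $h>0$, then*

$$\Big|\,h^{-\varrho}\|Q_hf-f\|_p-|||A|||\,\Big|\le\Omega_h(\sqrt d)+\int_{\mathbb R^d}\Phi(z)\,\Omega_h(\sqrt d+|z|)\,dz,\tag{4}$$

*where $\Omega_h(s)=s^\varrho\omega(hs)$. In particular, for $1\le p<\infty$,*

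$$\lim_{h\to0^+}\Big\|\frac{Q_hf-f}{h^\varrho}\Big\|_p^p=\int_{\mathbb R^d}\int_{I}\Big|\sum_{|\beta|=\varrho}\frac1{\beta!}D^\beta f(t)\big(Q([\,]^\beta)(x)-x^\beta\big)\Big|^p\,dx\,dt.\tag{5}$$

*Proof.* The operator $L=Q-\mathrm{Id}$ annihilates polynomials of degree less than $\varrho$, and by (1) it commutes with integer translations. For $|\beta|=\varrho$ and $\alpha\in\mathbb Z^d$, the polynomial $(x+\alpha)^\beta-x^\beta$ has degree less than $\varrho$. Hence $e_\beta=L([\,]^\beta)$ is $\mathbb Z^d$-periodic.

Define the Taylor remainder

$$R(t,y)=f(t+y)-\sum_{|\beta|\le\varrho}\frac1{\beta!}D^\beta f(t)\,y^\beta.$$

For fixed $t$, as functions of $y$,

$$f(hy)=h^\varrho\sum_{|\beta|=\varrho}\frac1{\beta!}D^\beta f(t)\,y^\beta+(\text{a polynomial of degree}<\varrho)+R(t,hy-t).$$

Apply $L$ and evaluate at $x=t/h+v$. For almost every $(t,v)\in\mathbb R^d\times I$ this gives

$$(Q_hf-f)(t+hv)-h^\varrho A(t,t/h+v)=\int_{\mathbb R^d}K(x,x+z)\,R(t,hv+hz)\,dz-R(t,hv).\tag{6}$$

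The two functions of $(t,v)$ on the left have exactly the norms we wish to compare:

$$|||(Q_hf-f)(t+hv)|||=\|Q_hf-f\|_p,\qquad |||A(t,t/h+v)|||=|||A|||.\tag{7}$$

For the first equality, integrate first in $t$ and use translation invariance. For the second, integrate first in $v$ and use the periodicity of $e_\beta$. For $p=\infty$, take essential suprema in the same order.

On the right of (6) use $|K(x,x+z)|\le\Phi(z)$, Minkowski's inequality, and the standard Taylor estimate $\|R(\cdot,hy)\|_p\le h^\varrho\Omega_h(|y|)$ (Lemma 1.1 below). Since $|v|\le\sqrt d$, the $L^p(dt)$ norm of the right side of (6) is at most $h^\varrho$ times the right side of (4), uniformly in $v\in I$. The triangle inequality and (7) now give (4).

If $p<\infty$, then $\Omega_h(s)\to0$ as $h\to0$, and $\Omega_h(s)\le2s^\varrho|f|_{\varrho,p}$. So (5) follows from (4) and (2) by dominated convergence. ∎

**Lemma 1.1.** *If $1\le p\le\infty$ and $f\in W_p^\varrho$, then $\|R(\cdot,y)\|_p\le|y|^\varrho\omega(|y|)$ for every $y\in\mathbb R^d$.*

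*Proof.* For $\varrho=0$ this follows from the definition of $\omega$. For $\varrho\ge1$, Taylor's formula reads

$$R(t,y)=\sum_{|\beta|=\varrho}\frac{y^\beta}{\beta!}\int_0^1\varrho(1-s)^{\varrho-1}\big[D^\beta f(t+sy)-D^\beta f(t)\big]\,ds.$$

For fixed $y$ it holds for almost every $t$: write it for the mollifications of $f$ and pass to the limit in $L^1_{\rm loc}(dt)$. Now take $L^p(dt)$ norms, using $|y^\beta|\le|y|^\varrho$ and $\int_0^1\varrho(1-s)^{\varrho-1}ds=1$. ∎

We turn to density estimation. For independent observations $X_1,\dots,X_n$ with common density $f\in L^2(\mathbb R^d)$, set

$$f_{h,n}(x)=\frac1{nh^d}\sum_{j=1}^nK(x/h,X_j/h).$$

Then $Ef_{h,n}=Q_hf$, and therefore

$$\mathrm{MISE}(f,h):=E\|f_{h,n}-f\|_2^2=E\|f_{h,n}-Q_hf\|_2^2+\|Q_hf-f\|_2^2.\tag{8}$$

Theorem 1.2 describes the last term. The substitution $y=t+hv$ also settles the other one, and recovers [Dz, Theorem 1.4].

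**Theorem 1.3.** *Let $K$ satisfy* (1) *and* (2) *with $\Phi\in L^2$, and let $f\in L^2$ be a probability density. Then, uniformly in $n$,*

$$\lim_{h\to0^+}nh^d\,E\|f_{h,n}-Q_hf\|_2^2=V:=\int_{\mathbb R^d}\int_IK^2(x,y)\,dy\,dx.\tag{9}$$

*For the kernels* (3),

$$V=\sum_{\alpha\in\mathbb Z^d}\eta(\alpha)\xi(\alpha),\qquad\eta=G*G(-\,\cdot),\quad\xi=F*F(-\,\cdot).\tag{10}$$

*Proof.* The function $w(y)=\int K^2(x,y)\,dx$ is $\mathbb Z^d$-periodic, is bounded by $\|\Phi\|_2^2$, and has integral $V$ over $I$. By independence,

$$nh^d\,E\|f_{h,n}-Q_hf\|_2^2=\int_{\mathbb R^d}w(y/h)f(y)\,dy-h^d\|Q_hf\|_2^2.$$

The right side does not involve $n$, and $h^d\|Q_hf\|_2^2\le h^d\|\Phi\|_1^2\|f\|_2^2\to0$. Substitute $y=t+hv$ and average over $v\in I$. Since $\int f=1$ and $\int_Iw(t/h+v)\,dv=V$ for every $t$,

$$\int_{\mathbb R^d}w(y/h)f(y)\,dy-V=\int_I\int_{\mathbb R^d}w(t/h+v)\big[f(t+hv)-f(t)\big]\,dt\,dv.$$

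In absolute value this is at most $\|\Phi\|_2^2\sup_{v\in I}\|f(\cdot+hv)-f\|_1$, which tends to $0$. This proves (9).

For (10), square the series (3) and integrate in $x$:

$$w(y)=\sum_{\alpha\in\mathbb Z^d}\eta(\alpha)\sum_{\gamma\in\mathbb Z^d}F(y-\gamma)F(y-\gamma-\alpha).$$

The inner sum has integral $\xi(\alpha)$ over $I$. The exponential decay of $F$ and $G$ justifies the interchanges. ∎

**Remarks.** 1. Assume (1) and (2) with $\Phi\in L^2$. Let $Q$ have maximal polynomial order $\varrho\ge1$, and let $f\in W_2^\varrho$ be a density. Put $B=\int_{\mathbb R^d}\int_I A(t,x)^2\,dx\,dt$.

We have $V>0$ because $Q1=1$. Also $B>0$. Otherwise $A(\cdot,x)=0$ for some $x$ at which the numbers $e_\beta(x)$ are not all zero. Then $\hat f$ times a nonzero polynomial would vanish, forcing $f=0$.

Hence (5), (8) and (9) give, as $h\to0$ and uniformly in $n$,

$$\mathrm{MISE}(f,h)\sim\mathrm{AMISE}:=\frac V{nh^d}+Bh^{2\varrho}.$$

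The AMISE is smallest at $h=\big(dV/(2\varrho Bn)\big)^{1/(2\varrho+d)}$.

2. Estimate (4) contains more than (5). For $p=\infty$ it gives $h^{-\varrho}\|Q_hf-f\|_\infty\to|||A|||$ whenever the derivatives of order $\varrho$ of $f\in W_\infty^\varrho$ are uniformly continuous. If $f\in W_p^{\varrho+1}$ and $\Phi$ has a finite moment of order $\varrho+1$, as it does for (3), then $\omega(\delta)\le C\delta|f|_{\varrho+1,p}$, and so

$$\|Q_hf-f\|_p=h^\varrho\,|||A|||+O(h^{\varrho+1}),\qquad1\le p\le\infty.$$
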